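# A Watermark for Reversible Black-Box Paraphrasers

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box watermarks for large language models (LLMs) build up their signal by having the model continue from chosen prefixes. When only complete responses are available, selecting one of $N$ cannot give constant detection probability at a false positive rate below order $1/N$. We show how a black-box *paraphraser* can remove this barrier. Our scheme paraphrases a single response repeatedly, and its output, averaged over the key, has exactly the distribution of unwatermarked paraphrasing. Suppose that the paraphraser is reversible with respect to the LLM and that, in some embedding, it keeps cosine similarity $\rho$ with its input, spreads its changes over many directions, and soon forgets where it started. Then $N$ calls give detection probability tending to one at false positive rate $N^{-(1+\rho)/(1-\rho)+o(1)}$. No scheme that is distortion-free for all reversible paraphrasers can guarantee a larger exponent under these assumptions. For reversible paraphrasers that rewrite tokens independently with positive transition probabilities, we determine the optimal exponent on long texts exactly, in terms of a hypercontractivity constant.

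## 1 Introduction

A customer of an LLM service may want to watermark the text that it passes on to others. Bahri & Wieting (2026) showed that this needs no logits: one can sample several short continuations, keep one according to a secret key, and repeat. The service must still be able to resume generation from any prefix, however, and many services only return finished responses. Choosing among $N$ finished responses gives true and false positive rates with $\mathrm{TPR}\le N\cdot\mathrm{FPR}$ (Yossef et al., 2026). Bahri & Wieting also suggest drawing one response and choosing among cheap paraphrases of it, and they note that the overlap between paraphrases is a drawback.

In this work, we show that when paraphrasing is *iterated*, overlap becomes the source of the watermark's strength, because it carries the gain from each selection into later rounds. We give a selection rule that uses one key in every round and remains exactly distortion-free. For a reversible paraphraser with overlap $\rho$, under the spread and forgetting conditions of Corollary 4.4, it multiplies the false positive exponent of best-of-$N$ selection by
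$$\tau(\rho)=\frac{1+\rho}{1-\rho}.$$
At $\rho=0.9$, the asymptotic rate improves from $N^{-1}$ to $N^{-19}$. We also bound the performance of every scheme that is distortion-free for all reversible paraphrasers. On a basic model of synonym substitution the two bounds match, including the constant, with or without random edits by an attacker. For reversible token-by-token paraphrasers with positive transition probabilities, the exponent in our converse is attained on long texts.

## 2 Related Work

Most LLM watermarks act on the next-token distribution (Kirchenbauer et al., 2023; Aaronson, 2023; Kuditipudi et al., 2024; Christ et al., 2024; Dathathri et al., 2024). Giboulot & Furon (2024) and Bahri & Wieting (2026) replace this distribution by sampled continuations. Yossef et al. (2026) select among complete outputs using a semantic embedding. Their Theorem 23 is the ceiling quoted above, and they obtain confident detection by pooling several outputs. Dedić et al. (2009) proved an analogous exponential sampling cost for black-box steganography. We keep the restriction to complete outputs but let the black box take a text as input. Independent sampling is the case $\rho=0$.

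Post-hoc schemes watermark an existing text. Yang et al. (2023) substitute synonyms and Chang et al. (2024) insert words, and neither scheme is distortion-free. Fernandez et al. (2025) evaluate decoding-time watermarks placed inside a rephrasing model, which requires control of its decoder. To our knowledge, the optimal detection rate with only sample access to a paraphraser has not been determined before.

Zhang et al. (2024) use a random walk of quality-preserving rewrites to erase watermarks. We use such a walk to plant them. Slow mixing, which hinders their attacker, helps our encoder.

## 3 Algorithm

**High-level sketch.** In each round we draw $m$ paraphrases of the current text and keep one that is well aligned with a Gaussian key. Simply keeping the best would distort the text, since earlier choices and later scores depend on the same key. We therefore maintain a *working key*. We add the embedding of a random candidate to it, make a selection, and subtract the embedding of the winner. After this exchange the working key is again exactly Gaussian and independent of all texts and selections so far. The detector uses the original key.

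**Preliminaries.** Let $\mathcal X$ be a finite set of texts, and let $\pi$ be the distribution of the LLM's response to a fixed prompt. A paraphraser is a Markov kernel $P$ on $\mathcal X$. A call on $x$ returns an independent draw from $P(x,\cdot)$. The pair $(\pi,P)$ is *reversible* if
$$\pi(x)P(x,y)=\pi(y)P(y,x)\qquad\text{for all }x,y.$$
Let $\phi:\mathcal X\to\mathbb R^d$ be an embedding with $\|\phi(x)\|=1$. The secret key is $G\sim N(0,I_d)$. Logarithms are natural.

**Algorithm 1: Watermarking with a black-box paraphraser**

```
function WATERMARK(key G, text X, # cands m, # rounds t, strength λ, P, φ)
    K ← G
    repeat t times
        Y_1, ..., Y_m ~ P(X, ·)
        (I, K) ← SELECT(K, φ(Y_1), ..., φ(Y_m), λ)
        X ← Y_I
    return X

function SELECT(working key K, unit vectors φ_1, ..., φ_m, strength λ)
    J ~ Uniform{1, ..., m}
    H ← K + λ φ_J
    (p_1, ..., p_m) ← softmax(λ<H, φ_1>, ..., λ<H, φ_m>)
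    cut a circle of length 1 into half-open arcs of lengths p_1, ..., p_m
    draw a uniform point in arc J
    I ← index of the arc containing the opposite point
    return (I, H − λ φ_I)

function DETECT(key G, text x, φ)
    return <G, φ(x)>
```

**Watermark encoding.** We draw one response $X_0\sim\pi$, set $K_0=G$, and run $t$ rounds, for a total of $N=mt$ calls. In round $j$ we write $Y_{j,1},\dots,Y_{j,m}$ for the candidates, $J_j$ and $I_j$ for the two indices, $X_j=Y_{j,I_j}$ for the new text, and $K_j$ for the new working key. The output is $X_t$. The *transcript* consists of $X_0$, all candidates, and the indices $I_j$. It does not include the $J_j$.

**Watermark detection.** We flag $x$ when $\langle G,\phi(x)\rangle$ exceeds a threshold $z$. The detector needs neither model, nor the prompt, nor the original text. If $\phi(x)$ is the normalized indicator vector of the distinct $n$-grams of $x$, this is the detector of Bahri & Wieting with Gaussian scores. A semantic embedding can be used equally well.

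**Relation to similar work.** Bahri & Wieting handle overlapping candidates by assigning each shared $n$-gram to one of them, and their recursive variant uses a new key at each level. Our key update handles arbitrary correlations, both within and across rounds. It is an auxiliary-variable move of the kind used in Markov chain Monte Carlo, and the half turn of the circle is a known way to avoid staying in place (Suwa, 2022). Our detection analysis uses the forward–backward martingale decomposition of Lyons & Zheng (1988), in a discrete form close to that of Naor et al. (2006).

## 4 Theory

We first show that the scheme is faithful, then bound its detection performance, and finally compare it with all other schemes. Proofs are in the Appendix.

**Theorem 4.1 (Distortion-free property).** *For any $\pi,P,\phi,m,t,\lambda$, the transcript, averaged over the key, has the same law as if each $I_j$ were chosen uniformly and independently of the past. Moreover, $K_t\sim N(0,I_d)$ is independent of the transcript. In particular, $X_0,\dots,X_t$ is a Markov chain with kernel $P$, and $X_t\sim\pi$ if $(\pi,P)$ is reversible.*

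As usual for distortion-freeness, this concerns one response. It says nothing about the joint law of several responses under one key.

**Theorem 4.2 (False positive rate).** *If a text is independent of the key, its score is $N(0,1)$. Hence $\mathrm{FPR}\le e^{-z^2/2}$ for $z\ge0$.*

Detection depends on three quantities, each a property of *unwatermarked* paraphrasing. Let $\bar\phi(x)=\mathbb E\,\phi(Y)$ for $Y\sim P(x,\cdot)$.

* The paraphraser has **overlap** $\rho\in[0,1)$ if $\langle\phi(x),\bar\phi(x)\rangle\ge\rho$ for all $x$.
* Its **width** $w$ is given by $w^2=\mathbb E_{x\sim\pi}\,w(x)^2$, where
$$w(x)^2=\sup_{\|\theta\|\le1}\ \mathbb E\max_{i\le m}\langle\theta,\phi(Y_i)-\bar\phi(x)\rangle^2,\qquad Y_i\overset{iid}\sim P(x,\cdot).$$
* Let $X'$ be obtained from $X_t$ by any randomized attack that sees only $X_t$. We allow $X'=X_t$. With $\psi=\phi+\bar\phi$, the **margin** is
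$$\Delta=\langle\psi(X_t)-\psi(X_0),\phi(X')\rangle .$$

The width is small when the randomness of a paraphrase is spread over many directions. For example, suppose that
$$\mathbb E\exp\langle\theta,\phi(Y)-\bar\phi(x)\rangle\le e^{v\|\theta\|^2/2}\qquad\text{for all }x,\theta.\tag{1}$$
Integrating the tail bound $\min(1,2me^{-u/2v})$ over $u\ge0$ gives $w(x)^2\le2v\log(2em)$. In our examples with $T$ tokens, $v=O(1/T)$.

**Theorem 4.3 (Score of a watermarked text).** *For every $\gamma\in(0,1)$ there is an $m_0(\gamma)$ with the following property. Let $(\pi,P)$ be reversible with overlap $\rho$, let $m\ge m_0(\gamma)$, and set*
$$\lambda=(1-\gamma)\sqrt{\frac{2\log m}{1-\rho^2}}.$$
*Then $\langle G,\phi(X')\rangle=\xi+\lambda(\Delta+R)$, where $\xi\sim N(0,1)$ and*
$$\mathbb E|R|\le4tw+\sqrt{26\,tw/\gamma}+\sqrt{t(1-\rho^2)}\;m^{-\gamma^2/128}.\tag{2}$$

When (2) is small, the score of an edited text measures how much closer it is to the watermarked text than to the discarded original. Without an attack,
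$$\Delta\ge1+\rho-\langle\psi(X_0),\phi(X_t)\rangle .$$
We say that the walk *forgets its start* if the last inner product tends to zero in probability.

**Corollary 4.4 (False positive exponent).** *Consider a sequence of reversible instances, in which $\rho$ may vary, with $m\to\infty$, $(1-\rho)t\le\log m$ and $tw\to0$. Suppose that $\Delta/(1+\rho)\ge s-o_P(1)$ for a constant $s\in(0,1]$. Then $\lambda$ and $z$ can be chosen so that*
$$\mathrm{TPR}\to1,\qquad \mathrm{FPR}\le m^{-(1-o(1))\,s^2\tau(\rho)}.$$
*If there is no attack and the walk forgets its start, we may take $s=1$. For fixed $\rho$, the rate is then $N^{-\tau(\rho)+o(1)}$.*

Features that the paraphraser never changes, such as the topic, lower the value of $s$. Reversibility need only hold approximately, as the next result shows.

**Theorem 4.5 (Approximate reversibility).** *Let $\pi$ be arbitrary, and let $P$ have overlap $\rho$ and satisfy (1). Let $\mathrm{Irr}$ be the KL divergence of the law of $(X_t,\dots,X_0)$ from the law of a $t$-step $P$-chain started from the law of $X_t$. Then the conclusion of Theorem 4.3 holds with $w=\sqrt{2v\log(2em)}$ and with $\sqrt{2tv(\mathrm{Irr}+\log2)}$ added to the right side of (2).*

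For $v=O(1/T)$, it is thus enough that $\mathrm{Irr}=o(T/t)$. The output then has the law of $t$ unwatermarked paraphrasing steps, which need not equal $\pi$.

We now turn to arbitrary schemes. An encoder receives a random key and $N_0$ independent responses from $\pi$. It makes at most $N$ adaptive calls to $P$ on any texts it likes, and outputs a text. A detector is any randomized test of the key and a text, and its FPR is measured on a draw from $\pi$ independent of the key. The scheme is **distortion-free** if its output, averaged over the key, has law $\pi$ for *every* reversible pair $(\pi,P)$ on $\mathcal X$. Subject to this requirement, it may be tuned to the pair on which it is evaluated and may use unlimited computation. Let $\alpha^*$ be the infimum of the FPR over distortion-free schemes with $\mathrm{TPR}\ge1/2$.

**Theorem 4.6 (Limit on every scheme).** *Let $(\pi,P)$ be reversible with $\pi>0$. Suppose that for some $r\in[0,1)$,*
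$$\|Pf\|_{1+1/r}\le\|f\|_{1+r}\qquad\text{for all }f,\tag{3}$$
*with norms taken under $\pi$. Then every distortion-free scheme satisfies*
$$\mathrm{TPR}\le\big(N_0^{1-r}+(1-r)N\big)^{1/(1-r)}\ \mathrm{FPR}^{1/(1+r)}+N^2\max_{x,y}P(x,y).$$

Condition (3) is *hypercontractivity*. At $r=0$ the paraphraser ignores its input, and the first term is the familiar ceiling $(N_0+N)\,\mathrm{FPR}$.

In the **synonym model**, a text is a list of $T$ binary word choices. That is, $\pi$ is uniform on $\{\pm1\}^T$ and $\phi(x)=x/\sqrt T$. The kernel $P_\rho$ independently keeps each coordinate with probability $\rho$ and otherwise redraws it uniformly.

**Theorem 4.7 (Optimality).** *In the synonym model, let the paraphraser be $P_\rho$ and the attack be $P_s$, with $s\in(0,1]$ fixed. Write $\tau=\tau(\rho)$. Suppose that $N/\tau\to\infty$, that $T/(\tau^2\log(N/\tau))\to\infty$, and that $1\le N_0\le N$. Then*
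$$\log(1/\alpha^*)=(s^2+o(1))\;\tau\log(N/\tau).$$
*Algorithm 1 attains this rate with one LLM response and $\mathrm{TPR}\to1$.*

The exponent in Corollary 4.4 therefore cannot be improved in general, whether by beam search, a better detector, or $N$ further LLM responses. For fixed $\rho$, the theorem needs only $T/\log N\to\infty$.

Particular paraphrasers may allow more than their overlap guarantees. For token-by-token paraphrasers, hypercontractivity gives the exact answer.

**Theorem 4.8 (Exact exponent for memoryless paraphrasers).** *Let $(\pi_0,P_0)$ be reversible on a finite alphabet with at least two letters, and let all entries of $P_0$ be positive. Let $r^*$ be the least $r\in[0,1]$ for which $P_0$ satisfies (3). For $\pi=\pi_0^{\otimes T}$, $P=P_0^{\otimes T}$, $N_0=1$ and no attack,*
$$\lim_{N\to\infty}\liminf_{T\to\infty}\frac{\log(1/\alpha^*)}{\log N}=\lim_{N\to\infty}\limsup_{T\to\infty}\frac{\log(1/\alpha^*)}{\log N}=\tau(r^*),$$
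*with the convention $\tau(1)=\infty$.*

The scheme behind this theorem differs from Algorithm 1. It is tuned to $P_0$, and we do not claim that it is computationally efficient.

## 5 Examples

We report no experiments. The following examples show the scope of the assumptions.

**Corrupt and restore.** Pass $x$ through any channel to obtain $Z$, such as a summary, a translation or a masked copy. Then draw $y$ from the posterior $\pi(\cdot\mid Z)$. We have $\pi(x)P(x,y)=\mathbb E[\pi(x\mid Z)\pi(y\mid Z)]$, which is symmetric. Every such paraphraser is reversible, for every LLM.

**Dependent tokens.** Let $\pi$ be a positive language model on $T$ tokens with context length $n$. Mark each position independently with probability $\eta>0$. Redraw from $\pi$, given the rest of the text, the marked positions that have no other mark within distance $n$. This is a corrupt-and-restore paraphraser.

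Let $\phi(x)$ concatenate the one-hot vectors of the tokens, divided by $\sqrt T$. The overlap is then $1-\eta$. The redrawn tokens are conditionally independent, so the randomness at position $k$ affects only positions within distance $n$. It changes $\langle\theta,\phi(Y)\rangle$ by at most $\sqrt{2/T}\sum_{|i-k|\le n}\|\theta_i\|$, where $\theta_i$ is the $i$-th block of $\theta$. The bounded differences inequality gives (1) with $v=(2n+1)^2/(2T)$.

**Preserving $\pi$ is not enough.** Let $\pi$ be uniform on $4t$ equally spaced points of the unit circle, let $\phi$ be the identity, and let $P$ rotate by one step. The width is zero and, without an attack, the margin tends to $2$ as $t\to\infty$. Yet by Lemma A.3, a distortion-free encoder with one response must output one of $N+1$ fixed rotations of it. Hence $\mathrm{TPR}\le(N+1)\,\mathrm{FPR}$.

## 6 Conclusion

A finished response can be watermarked without distortion using only samples from a reversible paraphraser. Under our spread and forgetting conditions, overlap $\rho$ multiplies the false positive exponent by $(1+\rho)/(1-\rho)$, and this factor is optimal in the worst case. The finite-sample constants in (2) are loose. Whether deployed paraphrasers are nearly reversible and have small width remains an empirical question. In particular, the width is large if the amount of rewriting varies greatly between calls.

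### Broader Impacts

Post-hoc watermarking lets the users of a closed service establish provenance without the provider's help. It can also be applied to other people's writing, or used to track readers. A detection is evidence that a text passed through the key holder's encoder, and it does not establish who wrote the original.

## References

* S. Aaronson. Watermarking of large language models. Simons Institute talk, 2023.
* D. Bahri and J. Wieting. A watermark for black-box language models. *TMLR*, 2026. arXiv:2410.02099.
* S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford, 2013.
* E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA*, 2009.
* Y. Chang et al. PostMark: A robust blackbox watermark for large language models. *EMNLP*, 2024.
* M. Christ, S. Gunn and O. Zamir. Undetectable watermarks for language models. *COLT*, 2024.
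* S. Dathathri et al. Scalable watermarking for identifying large language model outputs. *Nature*, 2024.
* N. Dedić, G. Itkis, L. Reyzin and S. Russell. Upper and lower bounds on black-box steganography. *J. Cryptology*, 2009.
* P. Fernandez et al. How good is post-hoc watermarking with language model rephrasing? arXiv:2512.16904, 2025.
* E. Giboulot and T. Furon. WaterMax: Breaking the LLM watermark detectability-robustness-quality trade-off. *NeurIPS*, 2024.
* J. Kirchenbauer et al. A watermark for large language models. *ICML*, 2023.
* R. Kuditipudi et al. Robust distortion-free watermarks for language models. *TMLR*, 2024.
* T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque*, 1988.
* C. Nair. Equivalent formulations of hypercontractivity using information measures. *Int. Zurich Seminar*, 2014.
* A. Naor, Y. Peres, O. Schramm and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.*, 2006.
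* R. O'Donnell. *Analysis of Boolean Functions*. Cambridge, 2014.
* H. Suwa. Reducing rejection exponentially improves Markov chain Monte Carlo sampling. arXiv:2208.03935, 2022.
* X. Yang et al. Watermarking text generated by black-box language models. arXiv preprint, 2023.
* A. Yossef, O. Patashnik and O. Zamir. Distortion-free semantic watermarks for black-box generative models. arXiv:2611.23208, 2026.
* H. Zhang et al. Watermarks in the sand: Impossibility of strong watermarking for generative models. *ICML*, 2024.

## A Appendix

### A.1 Standard Inequalities

The first four facts are in Boucheron et al. (2013), and the last is in O'Donnell (2014, Chapters 9–10).

* **Sudakov–Fernique.** If centered Gaussian vectors satisfy $\mathbb E(U_i-U_k)^2\ge\mathbb E(V_i-V_k)^2$ for all $i,k$, then $\mathbb E\max_iU_i\ge\mathbb E\max_iV_i$. The expected maximum $e_k$ of $k$ independent standard normals satisfies $e_k\sim\sqrt{2\log k}$.
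* **Gaussian concentration.** An $L$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb P(f\le\mathbb Ef-u)\le e^{-u^2/2L^2}$ for $u\ge0$.
* **Donsker–Varadhan.** $\mathbb E_\nu f\le\mathrm{KL}(\nu\|\mu)+\log\mathbb E_\mu e^f$.
* **Bounded differences.** If changing the $k$-th of several independent inputs changes $f$ by at most $c_k$, then $\mathbb Ee^{f-\mathbb Ef}\le\exp(\sum_kc_k^2/8)$.
* **Hypercontractivity.** On the uniform cube, $\|P_sf\|_u\le\|f\|_{1+s^2(u-1)}$ for $u\ge1$ (Bonami–Beckner). For any kernel, an inequality $\|P_0f\|_q\le\|f\|_p$ with $p\le q$ passes to $P_0^{\otimes T}$.

### A.2 Omitted Proofs

**Lemma A.1.** *Fix unit vectors $\phi_1,\dots,\phi_m$ and let $K\sim N(0,I_d)$. The output $(I,K')$ of* SELECT *consists of a uniform index and an independent $N(0,I_d)$ vector.*

*Proof.* The density of $(J,H)$ at $(i,h)$ is proportional to $\exp(-\|h-\lambda\phi_i\|^2/2)$. Since $\|\phi_i\|=1$, we get $\mathbb P(J=i\mid H)=p_i$. Given $H$, the point drawn in arc $J$ is therefore uniform on the circle, and so is the opposite point. Hence $\mathbb P(I=i\mid H)=p_i$, and $(I,H)$ has the law of $(J,H)$. It follows that $(I,H-\lambda\phi_I)$ has the law of $(J,H-\lambda\phi_J)=(J,K)$. ∎

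*Proof of Theorems 4.1 and 4.2.* Suppose that $K_{j-1}$ is standard Gaussian and independent of the transcript through round $j-1$. This holds for $j=1$. The new candidates are drawn from $P(X_{j-1},\cdot)$ with fresh randomness, so $K_{j-1}$ remains standard Gaussian when we also condition on them. By Lemma A.1, $I_j$ is conditionally uniform, and $K_j$ is standard Gaussian and independent of the transcript through round $j$. Theorem 4.1 follows by induction. Theorem 4.2 holds because $\|\phi(x)\|=1$. ∎

A round *stalls* if $I=J$. Such a round leaves the working key unchanged, so we need to show that stalls matter little.

**Lemma A.2.** *Let $P$ have overlap $\rho$, let $m\ge m_0(\gamma)$, and choose $\lambda$ as in Theorem 4.3. Run one round from a fixed text $x$ with an independent standard Gaussian working key. Then*
$$\mathbb E\big[\mathbf 1\{I=J\}\,\|\phi(Y_J)-\bar\phi(x)\|^2\big]\le(1-\rho^2)\,m^{-\gamma^2/64}+26\,w(x)/\gamma .$$

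*Proof.* Put $\ell=\sqrt{2\log m}$. We choose $m_0(\gamma)\ge3$ so that $e_{\lceil(m-1)/2\rceil}\ge(1-\gamma/4)\ell$ for all $m\ge m_0(\gamma)$. An arc contains two opposite points only if its length exceeds $1/2$, so a stall implies $p_J>1/2$. We bound the expectation with this larger event in place of $\{I=J\}$. By symmetry we may then take $J=1$.

Write $\phi_i=\phi(Y_i)$, $\bar\phi=\bar\phi(x)$, $\delta_i=\phi_i-\bar\phi$ and $\sigma^2=1-\|\bar\phi\|^2=\mathbb E\|\delta_i\|^2$. Overlap gives $\|\bar\phi\|\ge\rho$, so $\sigma^2\le1-\rho^2$. We may assume $\sigma>0$. Since $\|\delta_1\|^2=\sigma^2-2\langle\delta_1,\bar\phi\rangle$, the expectation is at most
$$\sigma^2\,\mathbb P(p_1>1/2)+2w(x).\tag{4}$$

Let $\zeta_i=\max_{k\ne i}|\langle\phi_i,\phi_k\rangle-\|\bar\phi\|^2|$. We have
$$\langle\phi_i,\phi_k\rangle-\|\bar\phi\|^2=\langle\phi_i,\delta_k\rangle+\langle\delta_i,\bar\phi\rangle .$$
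Conditioning on $\phi_i$ in the first term gives $\mathbb E\zeta_i\le2w(x)$. Call $i$ *good* if $\zeta_i\le\gamma\sigma^2/4$. Each index is bad with probability at most $8w(x)/(\gamma\sigma^2)$. By Markov's inequality, except with probability $24w(x)/(\gamma\sigma^2)$, index $1$ and at least half of the other indices are good. Fix candidates for which this holds. For good $i$ and any $k\ne i$,
$$(1-\gamma/4)\sigma^2\le1-\langle\phi_i,\phi_k\rangle=\tfrac12\|\phi_i-\phi_k\|^2\le(1+\gamma/4)\sigma^2 .$$

Let $W=\max\langle K,\phi_i-\phi_1\rangle$, where the maximum is over good $i\ge2$. If $p_1>1/2$, then $\langle K+\lambda\phi_1,\phi_i-\phi_1\rangle<0$ for all $i\ge2$. Since $\lambda\sigma\le(1-\gamma)\ell$, this gives
$$W<\lambda(1+\gamma/4)\sigma^2\le(1-3\gamma/4)\,\sigma\ell .$$
On the other hand, Sudakov–Fernique gives
$$\mathbb E_KW\ge\sigma\sqrt{1-\gamma/4}\;e_{\lceil(m-1)/2\rceil}\ge(1-\gamma/2)\,\sigma\ell .$$
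As $W$ is $2\sigma$-Lipschitz in $K$, the conditional probability that $p_1>1/2$ is at most $\exp(-\gamma^2\ell^2/128)=m^{-\gamma^2/64}$. Thus (4) is at most $\sigma^2m^{-\gamma^2/64}+24w(x)/\gamma+2w(x)$. ∎

*Proof of Theorem 4.3.* Let $\theta=\phi(X')$ and $\delta_{j,i}=\phi(Y_{j,i})-\bar\phi(X_{j-1})$. The key update reads $K_{j-1}-K_j=\lambda(\delta_{j,I_j}-\delta_{j,J_j})$. Summing over rounds,
$$G=K_t+\lambda M-\lambda\sum_{j=1}^t\delta_{j,J_j},\qquad M=\sum_{j=1}^t\big(\phi(X_j)-\bar\phi(X_{j-1})\big).$$
Define the backward sum $\widehat M=\sum_{j=1}^t\big(\phi(X_{j-1})-\bar\phi(X_j)\big)$. The difference telescopes:
$$M-\widehat M=\psi(X_t)-\psi(X_0).$$
Hence $\langle G,\theta\rangle=\xi+\lambda(\Delta+R)$, where $\xi=\langle K_t,\theta\rangle$ and
$$R=\langle\widehat M,\theta\rangle-\sum_{j:\,I_j\ne J_j}\langle\delta_{j,J_j},\theta\rangle-\langle U_t,\theta\rangle,\qquad U_k=\sum_{j\le k:\,I_j=J_j}\delta_{j,J_j}.$$
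By Theorem 4.1, $K_t$ is independent of $X'$, so $\xi\sim N(0,1)$. We bound the three terms of $R$ in turn.

*The backward sum.* By Theorem 4.1 and reversibility, $X_t,X_{t-1},\dots,X_0$ is a stationary $P$-chain. Given $X_t$, it is independent of $X'$. Thus, given $(X',X_t,\dots,X_j)$, the variable $\langle\phi(X_{j-1})-\bar\phi(X_j),\theta\rangle$ has mean zero and second moment at most $w(X_j)^2$. These variables are orthogonal, so $\mathbb E|\langle\widehat M,\theta\rangle|\le\sqrt t\,w\le tw$.

*Rounds that do not stall.* The absolute value of this term is at most $\sum_j\max_{i\ne I_j}|\langle\delta_{j,i},\theta\rangle|$, which depends only on the transcript and $X'$. Condition on $X_0,\dots,X_t$, on $X'$, and on $I_1,\dots,I_t$. By Theorem 4.1, the discarded candidates of round $j$ are then independent draws from $P(X_{j-1},\cdot)$. The expectation is therefore at most $\sum_j\mathbb E\,w(X_{j-1})\le tw$.

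*Rounds that stall.* We have
$$\|U_j\|^2\le\|U_{j-1}\|^2+2|\langle U_{j-1},\delta_{j,J_j}\rangle|+\mathbf 1\{I_j=J_j\}\,\|\delta_{j,J_j}\|^2 .$$
Given everything before round $j$, including the key, $Y_{j,J_j}$ is a draw from $P(X_{j-1},\cdot)$. Let $a^2=\max_{j\le t}\mathbb E\|U_j\|^2$. The middle term has expectation at most $2\,\mathbb E[\|U_{j-1}\|\,w(X_{j-1})]\le2aw$. By Theorem 4.1 and Lemma A.2, the last term has expectation at most
$$b=(1-\rho^2)m^{-\gamma^2/64}+26w/\gamma .$$
So $a^2\le2twa+tb$, which gives $\mathbb E|\langle U_t,\theta\rangle|\le a\le2tw+\sqrt{tb}$.

Adding the three bounds proves (2). ∎

*Proof of Corollary 4.4.* Fix $\gamma$. Since $t(1-\rho^2)\le2\log m$, the right side of (2) tends to zero. Also $\lambda\to\infty$. The score therefore exceeds $z=(1-\gamma)s\lambda(1+\rho)$ with probability tending to one. We have $z^2/2=(1-\gamma)^4s^2\tau(\rho)\log m$. Apply Theorem 4.2, and let $\gamma\to0$ slowly enough along the sequence. For fixed $\rho$ we have $t=O(\log m)$, so $\log N\sim\log m$. ∎

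*Proof of Theorem 4.5.* Now $w(x)\le w$ for every $x$, so only the bound on $B=\langle\widehat M,\theta\rangle$ needs to change. Let $\mathbb Q$ be the law under which $(X_t,X')$ has its true distribution and $X_{t-1},\dots,X_0$ are generated by running $P$ from $X_t$. The KL divergence of the true law from $\mathbb Q$ is $\mathrm{Irr}$. Applying (1) once per step gives $\mathbb E_{\mathbb Q}e^{u|B|}\le2e^{u^2tv/2}$ for $u>0$. By Donsker–Varadhan,
$$\mathbb E|B|\le\frac{\mathrm{Irr}+\log2}{u}+\frac{utv}{2}.$$
Optimizing over $u$ completes the proof. ∎

For the converse, draw an edge from the input of each call to its answer. Let $\mathcal W$ be the set of texts reachable along these edges from the $N_0$ initial responses, including those responses. The next lemma is in the spirit of the support argument of Dedić et al. (2009).

**Lemma A.3.** *On any pair $(\pi,P)$, a distortion-free encoder outputs a member of $\mathcal W$ almost surely.*

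*Proof.* Suppose not. There are finitely many records of responses, calls, answers and output, so some record whose output lies outside its set $\mathcal W$ has positive probability. Let $\pi'$ be uniform on this $\mathcal W$. Put $P'(x,\cdot)=\pi'$ for $x\in\mathcal W$, and $P'(x,\cdot)=P(x,\cdot)$ otherwise. The pair $(\pi',P')$ is reversible. Every recorded edge that starts in $\mathcal W$ ends in $\mathcal W$, so the same record has positive probability under $(\pi',P')$. But its output has $\pi'$-probability zero, a contradiction. ∎

*Proof of Theorem 4.6.* Call the initial responses *certified*. Call an answer certified if, when the call was made, its input equalled a text that was already certified. Suppose that $\mathcal W$ contains a text that is never certified. On a path to that text, the input of some call became certified only after the call was made. So some answer equals an earlier input, which has probability at most $\beta=N^2\max_{x,y}P(x,y)$. By Lemma A.3, the output is certified except with probability $\beta$.

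Condition on the key, and put $q=1+1/r$. Let $g_n(x)\pi(x)$ be the expected number of certified occurrences of $x$ after $n$ calls. Let $f_n(x)\pi(x)$ be the probability that call $n+1$ is made on $x$ while $x$ is certified. Then $g_0=N_0$, $0\le f_n\le g_n$ and $\|f_n\|_1\le1$. By reversibility,
$$g_{n+1}=g_n+Pf_n .$$
Write $S_n=\|g_n\|_q$. Since $\frac1{1+r}=(1-r)+\frac rq$, condition (3) and Hölder's inequality give
$$\|Pf_n\|_q\le\|f_n\|_{1+r}\le\|f_n\|_1^{1-r}\|f_n\|_q^{r}\le S_n^{r}.$$
Thus $S_{n+1}\le S_n+S_n^r$, and concavity yields $S_{n+1}^{1-r}\le S_n^{1-r}+(1-r)$. We conclude that
$$S_N\le S:=\big(N_0^{1-r}+(1-r)N\big)^{1/(1-r)}.$$

Let $f(x)\pi(x)$ be the probability that the output is $x$ and is certified. Then $f\le g_N$ and $\|f\|_1\le1$. The conjugate exponent of $q$ is $1+r$. For any function $B\ge0$ and any $u\ge1+r$, two applications of Hölder's inequality give
$$\mathbb E_\pi[fB]\le\big(\mathbb E_\pi[fB^{u/(1+r)}]\big)^{(1+r)/u}\le S^{(1+r)/u}\,\|B\|_u .\tag{5}$$
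Let $A(x)\in[0,1]$ be the probability that the detector flags $x$ under this key. Taking $B=A$ and $u=1+r$ gives $\mathbb E_\pi[fA]\le S\,(\mathbb E_\pi A)^{1/(1+r)}$. Average over the key with Jensen's inequality, and add $\beta$. ∎

*Proof of Theorem 4.7.* *Achievability.* Here $\bar\phi=\rho\phi$, so the overlap is $\rho$. By bounded differences, (1) holds with $v=1/T$. Take $t=\lceil\omega\tau\rceil$ and $m=\lfloor N/t\rfloor$. If $\omega\to\infty$ slowly enough, then $\log m\sim\log(N/\tau)$, $(1-\rho)t\le\log m$, $tw\to0$ and $\rho^t\to0$. Moreover,
$$\Delta/(1+\rho)=\langle\phi(X_t)-\phi(X_0),\phi(X')\rangle$$
is an average of $T$ independent bounded variables with mean $s(1-\rho^t)$. Corollary 4.4 applies.

*Converse.* By Bonami–Beckner, (3) holds with $r=\rho$ (trivially so if $\rho=0$). The error term is $\beta\le N^2e^{-T/(2\tau)}$, which tends to zero because $\log N=O(\tau\log(N/\tau))$. Since $N_0^{1-\rho}\le1+(1-\rho)N$ and $1-\rho\le2/\tau$, we have
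$$S^{1+\rho}\le F:=(1+4N/\tau)^\tau .$$
Fix $u\ge2$ and apply (5) with $B=P_sA$. Bonami–Beckner and Jensen's inequality give
$$\mathrm{TPR}\le F^{1/u}\,\mathrm{FPR}^{1/(1+s^2(u-1))}+\beta .$$
If $\mathrm{TPR}\ge1/2$ and $\beta\le1/4$, then
$$\log(1/\mathrm{FPR})\le\big(1+s^2(u-1)\big)\Big(\frac{\log F}{u}+\log4\Big).$$
Divide by $\tau\log(N/\tau)$, pass to the limit, and then let $u\to\infty$. ∎

*Proof of Theorem 4.8.* The upper bound follows from Theorem 4.6, because (3) passes to $P_0^{\otimes T}$ and $\max_{x,y}P(x,y)\to0$ as $T\to\infty$. We prove the lower bound in three steps.

*Step 1: a target law.* This step is one direction of the entropic description of hypercontractivity (Carlen & Cordero-Erausquin, 2009; Nair, 2014). Let $\mu(x,y)=\pi_0(x)P_0(x,y)$, which is symmetric. For a law $\nu$ on pairs of letters with marginals $\nu_1,\nu_2$, put
$$a=\mathrm{KL}(\nu_1\|\pi_0)+\mathrm{KL}(\nu_2\|\pi_0),\qquad c=2\,\mathrm{KL}(\nu\|\mu)-a .$$
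By the chain rule,
$$c=\mathbb E_\nu\log\frac{\nu_{2|1}(y\mid x)}{P_0(x,y)}+\mathbb E_\nu\log\frac{\nu_{1|2}(x\mid y)}{P_0(y,x)}\ge0.\tag{6}$$

Let $0<r<r^*$. Since (3) fails, duality gives $f,g\ge0$ with $\|f\|_{1+r}=\|g\|_{1+r}=1$ and $Z=\mathbb E_\mu[f(x)g(y)]>1$. Take $\nu=fg\mu/Z$. By Donsker–Varadhan,
$$\mathrm{KL}(\nu\|\mu)=\mathbb E_{\nu_1}\log f+\mathbb E_{\nu_2}\log g-\log Z<\frac a{1+r}.$$
This rearranges to $a>\tau(r)\,c$. If $r^*=0$, then $P_0(x,\cdot)=\pi_0$, and a point mass $\nu$ has $a=c>0$. In either case it suffices to attain the exponent $a/c$, read as $\infty$ if $c=0$.

*Step 2: a provisional encoder.* Fix $t$, and set
$$C=2\log(1/\min P_0),\quad m=\lfloor N/t\rfloor,\quad n=\Big\lfloor\frac{\log m}{tc+C+2}\Big\rfloor,\quad B=e^{n(tc+C+1)}.$$
The key $\kappa$ is a uniformly random list of $2tn$ distinct positions, arranged in $t$ groups of $n$ pairs.

Define a *target process* in which these positions start from $\pi_0$ and evolve independently. A pair in group $j$ follows $P_0$ before round $j$. In round $j$, its two letters are redrawn from $\nu_1$ and $\nu_2$. In later rounds the first position moves by $\nu_{2|1},\nu_{1|2},\dots$ in alternation, and the second by $\nu_{1|2},\nu_{2|1},\dots$. The two positions thus swap their laws in every round.

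Let $Q_j$ be the target kernel on the secret positions in round $j$, and let $L_j=Q_j/P_0^{\otimes2tn}$. Under the target process, $\log L_j$ is a sum of $2tn$ independent bounded terms. By (6), its mean is at most $n(tc+C)$. Hence, as $N\to\infty$, the event $\mathcal E=\{L_j\le B\text{ for all }j\}$ has target probability tending to one.

In round $j$, the encoder draws $m$ candidates and marks each independently with probability $L_j\mathbf 1\{L_j\le B\}/B$. It selects uniformly among the marked candidates, or among all candidates if none is marked. From secret letters $x$, each candidate is marked with probability $h/B$, where $h=Q_j(x,\{L_j\le B\})\le1$. For $y$ with $0<L_j(x,y)\le B$, the encoder therefore moves to $y$ with probability at least
$$\frac{1-(1-h/B)^m}{h}\,Q_j(x,y)\ge(1-e^{-m/B})\,Q_j(x,y),$$
by concavity of the numerator in $h$. On $\mathcal E$, the law of the secret letters thus dominates $(1-e^{-m/B})^t$ times the target law. Since $m/B\ge e^n\to\infty$, the total variation distance between the two laws tends to zero.

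The detector computes, on the secret positions, the log-likelihood ratio of the final target law to $\pi_0^{\otimes2tn}$. It flags values of at least $n(ta-1)$. By Markov's inequality, $\mathrm{FPR}\le e^{-n(ta-1)}$. Under the target law the statistic has mean $nta$ and variance $O(n)$. So $\mathrm{TPR}\to1$ as $N\to\infty$, uniformly in $T\ge2tn$.

*Step 3: removing the distortion.* Let $\mathrm{sel}_{\kappa,j}(i)$ be the probability that the provisional encoder selects $i$ in round $j$, given the key, the current text and the candidates. Let $u_j(i)$ be its average under the posterior of $\kappa$ given the transcript so far. This posterior is proportional to $\prod_{k<j}\mathrm{sel}_{\kappa,k}(I_k)$ for every black box, so the encoder can compute $u_j$.

We correct the encoder by maximal coupling. It accepts its provisional choice $i$ with probability $\min\{1,1/(mu_j(i))\}$. On rejection it draws an index with probability proportional to $(1/m-u_j(\cdot))_+$, and it chooses uniformly in all later rounds. The acceptance probabilities do not depend on $\kappa$, so conditioning on earlier acceptances leaves the posterior unchanged. Each index is therefore chosen with probability exactly $1/m$ given the transcript. The corrected scheme is distortion-free.

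It remains to bound the probability of a rejection. Let $\mathbb P$ and $\mathbb U$ be the laws of the transcript under the provisional encoder and under uniform choices. By the triangle inequality, a rejection occurs with probability at most
$$\sum_{j=1}^t\mathbb E_{\mathbb P}\,\mathrm{TV}(u_j,\mathrm{Uniform})\le2t\,\mathrm{TV}(\mathbb P,\mathbb U).$$
Now $d\mathbb P/d\mathbb U=\mathbb E_\kappa Z_\kappa$, where $Z_\kappa=\prod_jm\,\mathrm{sel}_{\kappa,j}(I_j)\le m^t$. Under $\mathbb U$, given $I_1,\dots,I_t$, the parts of the transcript at the $T$ different positions are independent. The variable $Z_\kappa$ depends only on the positions in $\kappa$. Its conditional mean is $1$, because the provisional rule treats the candidates symmetrically. Disjoint keys therefore give uncorrelated variables, and
$$\mathrm{Var}_{\mathbb U}\big(\mathbb E_\kappa Z_\kappa\big)\le m^t\,\Pr(\kappa\cap\kappa'\ne\emptyset)\le m^t(2tn)^2/T,$$
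where $\kappa'$ is an independent copy of $\kappa$. For fixed $N$, it follows that $\mathrm{TV}(\mathbb P,\mathbb U)\to0$ as $T\to\infty$.

The corrected scheme thus has $\mathrm{TPR}\ge1/2$ when $N$ is large and $T$ is large given $N$. Consequently,
$$\liminf_{N\to\infty}\liminf_{T\to\infty}\frac{\log(1/\alpha^*)}{\log N}\ge\frac{ta-1}{tc+C+2}.$$
Letting $t\to\infty$ gives the exponent $a/c$. If $r^*>0$, we finish by letting $r\uparrow r^*$. ∎
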